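\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{harris}{Harris' theorem}

\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Geometric Ergodicity for Data Augmentation in
  Bayesian Multivariate Regression with Non-Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In multivariate linear regression with errors from a scale mixture of
  normals and the usual improper prior, the posterior can be sampled by
  data augmentation.  \citet{QH15} proved that the resulting Markov
  chain is geometrically ergodic for three classes of mixing densities.
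  Their proof rests on a bound for a ratio of Laplace transforms, which
  had been obtained class by class through comparison lemmas.  This note
  derives the bound for all three classes, in every dimension, from one
  integration by parts.  The result is a short proof of the full
  theorem, including posterior propriety, which also lowers the
  threshold required in the polynomial class.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the regression model
\[
Y_i = \beta^T x_i + \Sigma^{\frac12} \varepsilon_i \;, \qquad
i=1,\dots,n \;,
\]
with responses $Y_i \in \R^d$ and known covariates $x_i \in \R^p$.  The
parameter $\theta=(\beta,\Sigma)$ ranges over $\X = \R^{p \times d}
\times \mathcal{S}_d$, where $\mathcal{S}_d$ is the set of positive
definite $d \times d$ matrices.  The errors are independent, and each is
$\mathrm{N}_d(0,I/u)$ given a precision $u$ drawn from a \textit{mixing
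density} $h: \R_+ \to [0,\infty)$, where $\R_+=(0,\infty)$.  Write $y_i$
for the observed responses, and $X$ and $y$ for the matrices with rows
$x_i^T$ and $y_i^T$.  Put
\[
g(u) = u^{\frac d2} h(u) \qquad \text{and} \qquad
r_i(\theta) = (y_i-\beta^T x_i)^T \Sigma^{-1} (y_i-\beta^T x_i) \;.
\]

Under the improper prior $|\Sigma|^{-a}$, the product of likelihood and
prior is a constant multiple of
\[
\gamma(\theta) = |\Sigma|^{-\frac n2 - a} \prod_{i=1}^n \int_0^\infty
e^{-r_i(\theta) u/2} g(u) \, du \;.
\]
The posterior is proper if $\int_\X \gamma < \infty$, and its density is
then $\pi(\theta|y) = \gamma(\theta)/\int_\X \gamma$.  Let
$q=n-p+2a-d-1$.  Our standing assumptions are those of \citet{QH15}:
\begin{enumerate}
\item[($N1$)] the matrix $(X:y)$ has rank $p+d$;
\item[($N2$)] $n > p+2d-2a$, that is, $q>d-1$;
\item[($\mathcal{M}$)] $\int_0^\infty g(u) \, du < \infty$.
\end{enumerate}

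The data augmentation (DA) algorithm for this posterior \citep{Liu96}
uses the densities
\[
\psi(u;s) = C(s) \, e^{-su/2} g(u) \;, \qquad s \ge 0 \;,
\]
where $C(s)$ normalizes.  Given $z \in \R_+^n$, let $D =
\mathrm{diag}(z_1,\dots,z_n)$ and
\[
\Omega = (X^T D X)^{-1} \;, \qquad \mu = \Omega X^T D y \;, \qquad
S = (y-X\mu)^T D (y-X\mu) = y^T D y - \mu^T \Omega^{-1} \mu \;.
\]
By ($N1$), both $X$ and $y-X\mu$ have full column rank, so $\Omega$ and
$S$ are positive definite.  The inverse Wishart and matrix normal laws
below are specified in the Appendix.

\medskip \hrule \medskip
\noindent One iteration of the DA algorithm, from $\theta$ to
$\theta'=(\beta',\Sigma')$:
\begin{enumerate}
\item Generate independent $Z_i \sim \psi(\cdot\,;r_i(\theta))$,
  $i=1,\dots,n$, with observed values $z=(z_1,\dots,z_n)$.
\item Generate $\Sigma' \sim \mathrm{IW}_d(q,S^{-1})$.
\item Generate $\beta' \sim \mathrm{N}_{p,d}(\mu,\Omega,\Sigma')$.
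\end{enumerate}
\hrule \medskip

Let $k^m$ be the $m$-step transition density of this Markov chain.  The
chain is \textit{geometrically ergodic} if, for some $M:\X \to
[0,\infty)$ and $\rho \in [0,1)$,
\begin{equation}
  \label{eq:ge}
  \int_\X \big| k^m(\theta'|\theta) - \pi(\theta'|y) \big| \, d\theta'
  \le M(\theta) \, \rho^m \qquad \text{for all } \theta \in \X, \; m \ge 1 \;.
\end{equation}

The hypotheses on $h$ involve three classes introduced by \citet{HJK15}.
The density $h$ is called \textit{zero near the origin} if it vanishes
on some interval $(0,\delta)$.  It is \textit{polynomial near the
origin} with power $c>-1$ if $h(u)/u^c$ has a positive, finite limit as
$u \to 0$.  It is \textit{faster than polynomial near the origin} if it
is positive near $0$ and, for each $c>0$, the function $h(u)/u^c$ is
strictly increasing on some interval $(0,\eta_c)$.  We prove the
following.

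\begin{theorem}
  \label{thm:main}
  Assume $(N1)$, $(N2)$ and $(\mathcal{M})$, and let $\kappa =
  \max\{q,d\}$.  Suppose that, near the origin, $h$ is zero, or faster
  than polynomial, or polynomial with power $c > (\kappa-d)/2$.  Then
  the posterior is proper and the DA chain is geometrically ergodic.
\end{theorem}

\begin{remark}
  Theorem~1 of \citet{QH15} requires $c > q/2 = (n-p+2a-d-1)/2$ in the
  polynomial case.  Since $q>0$, we have $\kappa-d<q$, so
  Theorem~\ref{thm:main} contains their result.  For Student's $t$
  errors with $\nu$ degrees of freedom, $c=\nu/2-1$.  With $a=(d+1)/2$,
  the condition $\nu>n-p+2$ of \citet{RH10} is thus relaxed to
  $\nu>n-p-d+2$.
\end{remark}

The main difficulty in the earlier proofs is to show that
\begin{equation}
  \label{eq:key}
  \int_0^\infty \frac1u \, \psi(u;s) \, du \le \lambda s + L \qquad
  \text{for all } s \ge 0 \;,
\end{equation}
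with a small enough slope $\lambda$.  \citet{QH15} reduce \eqref{eq:key}
to the case $d=1$ and appeal to \citet{HJK15}.  The full argument
appears in \citet[Section~4 of the arXiv version]{HJKQ18}, where the
three classes are treated separately.  It uses an exact calculation for
gamma densities and two comparison lemmas.  The first lemma, for
densities whose ratio converges at the origin, is proved by truncation
and separate estimates for large and small $s$.  The second, for
densities with a monotone ratio, is proved by stochastic ordering.
Among later works, \citet{LQJ22} extend the theorem to incomplete data,
\citet{Ham24} treats heavier-tailed errors under different hypotheses,
and \citet{CH26}, in a study of mixed models, find the large-$s$
behavior of negative moments like \eqref{eq:key} for regularly varying
and generalized inverse Gaussian mixing densities.

The proof given here needs no comparison densities, no asymptotics in
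$s$ and no reduction to $d=1$.  The observation behind it is that
\eqref{eq:key} is the Laplace transform of the pointwise inequality
\[
\int_0^u \Big( \frac1v - L \Big) g(v) \, dv \le 2 \lambda \, g(u) \;,
\qquad u>0 \;.
\]
For small $u$ this follows by integrating a power of $v$.  For all other
$u$ the left side is nonpositive once $L$ is large.

The surrounding framework is borrowed.  The drift function and the
minorization are the ones used by \citet{QH15}, following \citet{RH10}
and \citet{HJK15}.  Inequality \eqref{eq:lev} below is the conditional
moment bound that \citet{QH15} take from \citet{RH10}, with $\kappa$ in
place of $q+d$.  We derive it from the hat matrix of the weighted data
$(X:y)$, a standard object in regression diagnostics \citep{BKW80}.
Integration by parts against an exponential tilt is familiar from
Stein-type identities \citep{Hud78}, and condition \eqref{eq:origin}
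below is a one-sided form of the relation in Karamata's theorem
\citep{BGT87}.  None of these results is assumed.  Apart from the normal
and Wishart moments in the Appendix, we quote only Harris' theorem,
which plays the role that Theorem~12 of \citet{Ros95} plays in the
earlier proofs.

\section{Proof of the main result}
\label{sec:proof}

We first recall why $\gamma$ is invariant for the chain, whether or not
it is integrable.  Let $\pi(z|\theta) = \prod_i \psi(z_i;r_i(\theta))$
be the density sampled in Step~1, and let $\pi(\theta'|z)$ be the
density sampled in Steps~2 and~3.  The transition density is
\[
k(\theta'|\theta) = \int_{\R_+^n} \pi(\theta'|z) \, \pi(z|\theta) \, dz \;.
\]
Completing the square gives $\sum_i z_i r_i(\theta) = \tr \{ \Sigma^{-1}
[ S + (\beta-\mu)^T \Omega^{-1} (\beta-\mu) ] \}$.  Since $n+2a =
p+(q+d+1)$, comparison with the densities in the Appendix shows that
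\[
\gamma(\theta) \, \pi(z|\theta) = |\Sigma|^{-\frac n2 - a} \prod_{i=1}^n
e^{-z_i r_i(\theta)/2} g(z_i) = w(z) \, \pi(\theta|z)
\]
for a function $w$ of $z$ alone.  By Tonelli's theorem,
\begin{equation}
  \label{eq:inv}
  \int_\X k(\theta'|\theta) \, \gamma(\theta) \, d\theta =
  \int_{\R_+^n} \pi(\theta'|z) \, w(z) \, dz = \gamma(\theta') \;.
\end{equation}

We use the general drift and minorization theorem in the following form
\citep[Theorem~1.2]{HM11}.

\begin{harris}
  Let $K$ be a Markov kernel on a measurable space $\X$, and let $V:\X
  \to [0,\infty)$ be measurable.  Suppose that
  \begin{enumerate}
  \item[(i)] for each $l>0$, there are $\epsilon \in (0,1)$ and a
    probability measure $\xi$ such that $K(\theta,\cdot) \ge \epsilon \,
    \xi(\cdot)$ whenever $V(\theta) \le l$;
  \item[(ii)] there are $\lambda' \in (0,1)$ and $L' \in [0,\infty)$ such
    that $\int V(\theta') K(\theta,d\theta') \le \lambda' V(\theta) +
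    L'$ for all $\theta$.
  \end{enumerate}
  Then $K$ has a unique invariant probability measure $\pi_*$, and there
  are $M_0<\infty$ and $\rho \in (0,1)$ such that $\| K^m(\theta,\cdot) -
  \pi_* \|_{\mathrm{TV}} \le M_0 (1+V(\theta)) \rho^m$ for all $\theta$
  and $m$.
\end{harris}

The next result reduces Theorem~\ref{thm:main} to an inequality for $g$
near the origin.

\begin{proposition}
  \label{prop:main}
  Assume $(N1)$, $(N2)$ and $(\mathcal{M})$.  If, for some $\lambda \in
  (0,1/\kappa)$ and $\eta>0$,
  \begin{equation}
    \label{eq:origin}
    \int_0^u \frac{g(v)}{v} \, dv \le 2 \lambda \, g(u) \qquad
    \text{for } 0<u \le \eta \;,
  \end{equation}
  then the posterior is proper and the DA chain is geometrically
  ergodic.
\end{proposition}

\begin{proof}
We apply Harris' theorem to the kernel $K$ with density $k$, taking
$V(\theta) = \sum_{i=1}^n r_i(\theta)$.

\medskip
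\noindent {\bf Part I: Minorization}.  Let $l>0$.  Because $C$ is
strictly increasing, $\psi(u;s) \ge \{C(0)/C(l)\} \, \psi(u;l)$ for $0
\le s \le l$.  If $V(\theta) \le l$, then every $r_i(\theta) \le l$, and
so
\[
k(\theta'|\theta) \ge \bigg[ \frac{C(0)}{C(l)} \bigg]^n \int_{\R_+^n}
\pi(\theta'|z) \prod_{i=1}^n \psi(z_i;l) \, dz \;.
\]
The integral is a probability density in $\theta'$ that does not depend
on $\theta$.  This proves (i).

\medskip
\noindent {\bf Part II: Drift}.  We begin with Step~1 of the algorithm
and prove \eqref{eq:key}.  The integral $\int_0^\eta v^{-1} g(v) \, dv$
is finite by \eqref{eq:origin}, and it is zero if $\int_0^\eta g(v) \,
dv = 0$.  We can therefore choose $L \ge 1/\eta$ so large that
\[
F(u) = \int_0^u \Big( \frac1v - L \Big) g(v) \, dv
\]
satisfies $F(\eta) \le 0$.  The integrand is nonpositive for $v \ge
\eta$, so $F \le 0$ on $[\eta,\infty)$.  Together with
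\eqref{eq:origin}, this gives $F \le 2 \lambda g$ on all of $\R_+$.  The
integrand is also absolutely integrable on $\R_+$, by \eqref{eq:origin}
and ($\mathcal{M}$).  Hence $F$ is bounded and absolutely continuous
with $F(0)=0$, and for $s>0$ integration by parts yields
\[
\int_0^\infty \Big( \frac1u - L \Big) e^{-su/2} g(u) \, du
= \frac s2 \int_0^\infty e^{-su/2} F(u) \, du
\le \lambda s \int_0^\infty e^{-su/2} g(u) \, du \;.
\]
When $s=0$, the leftmost integral is $\lim_{u \to \infty} F(u) \le 0$,
so the outer inequality still holds.  Multiplying by $C(s)$ gives
\eqref{eq:key}.

For Steps~2 and~3, fix $z$ and let $e_i = y_i - \mu^T x_i$.  Given
$\Sigma'$, the vector $y_i - \beta'^T x_i$ has mean $e_i$ and covariance
$(x_i^T \Omega x_i) \Sigma'$.  Also, $\E[(\Sigma')^{-1}|z] = qS^{-1}$.
Therefore
\[
\E[r_i(\theta')|z] = d \, x_i^T \Omega x_i + q \, e_i^T S^{-1} e_i \;.
\]
The matrices $A = D^{1/2} X$ and $B = D^{1/2}(y-X\mu)$ satisfy $A^T A =
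\Omega^{-1}$, $B^T B = S$ and $A^T B = 0$.  Thus $P_A = A \Omega A^T$
and $P_B = B S^{-1} B^T$ are orthogonal projections onto mutually
orthogonal subspaces.  Their sum is an orthogonal projection, whose
diagonal entries are at most one.  It follows that
\begin{equation}
  \label{eq:lev}
  z_i \, \E[r_i(\theta')|z] = d \, (P_A)_{ii} + q \, (P_B)_{ii} \le \kappa \;.
\end{equation}
Combining \eqref{eq:lev} with \eqref{eq:key}, we obtain
\[
\E[V(\theta')|\theta] \le \kappa \sum_{i=1}^n \E[Z_i^{-1}|\theta] \le
\kappa \lambda \, V(\theta) + n \kappa L \;.
\]
Since $\kappa \lambda<1$, this proves (ii).

\medskip
\noindent {\bf Part III: Propriety}.  It remains to identify the limit
$\pi_*$ supplied by Harris' theorem.  As $\gamma$ is finite everywhere,
the measure $\gamma(\theta) \, d\theta$ is $\sigma$-finite, so some set
$G$ has $\pi_*(G)>0$ and $\int_G \gamma<\infty$.  By Fatou's lemma and
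\eqref{eq:inv},
\[
\pi_*(G) \int_\X \gamma(\theta) \, d\theta \le \liminf_{m \to \infty}
\int_\X K^m(\theta,G) \, \gamma(\theta) \, d\theta = \int_G
\gamma(\theta) \, d\theta < \infty \;.
\]
The posterior is therefore proper.  It is invariant by \eqref{eq:inv},
so it equals $\pi_*$, and \eqref{eq:ge} holds with $M$ a constant
multiple of $1+V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $h$ is polynomial near the origin, let $c$ be its power.  Otherwise,
take any $c>(\kappa-d)/2$.  Then $c>0$, and $b = c+d/2$ exceeds
$\kappa/2$, so we may fix $\tau \in (1,2b/\kappa)$.  Near the origin,
the function $g(u)/u^b = h(u)/u^c$ vanishes, or is increasing, or tends
to a positive, finite limit.  In each case there is an $\eta>0$ such
that
\[
\frac{g(v)}{v^b} \le \tau \, \frac{g(u)}{u^b} \qquad \text{for } 0<v \le
u \le \eta \;.
\]
Consequently, for $0<u \le \eta$,
\[
\int_0^u \frac{g(v)}{v} \, dv \le \tau \, \frac{g(u)}{u^b} \int_0^u
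v^{b-1} \, dv = \frac{\tau}{b} \, g(u) \;.
\]
This is \eqref{eq:origin} with $\lambda = \tau/(2b) < 1/\kappa$, and
Proposition~\ref{prop:main} applies.
\end{proof}

\section*{Appendix}

\begin{description}
\item[Matrix Normal Distribution] The law
  $\mathrm{N}_{p,d}(\mu,\Omega,\Sigma)$ on $\R^{p \times d}$ has density
  \[
  (2\pi)^{-\frac{pd}{2}} |\Omega|^{-\frac d2} |\Sigma|^{-\frac p2} \exp
  \Big[ -\tfrac12 \tr \big\{ \Sigma^{-1} (\beta-\mu)^T \Omega^{-1}
  (\beta-\mu) \big\} \Big] \;.
  \]
  Under this law, $\beta^T x \sim \mathrm{N}_d \big( \mu^T x, (x^T
  \Omega x) \Sigma \big)$ for each $x \in \R^p$.

\item[Inverse Wishart Distribution] For real $q>d-1$ and $S \in
  \mathcal{S}_d$, the law $\mathrm{IW}_d(q,S^{-1})$ on $\mathcal{S}_d$
  has density proportional to
  \[
  |\Sigma|^{-\frac{q+d+1}{2}} \exp \Big[ -\tfrac12 \tr \big( \Sigma^{-1}
  S \big) \Big] \;.
  \]
  Under this law, $\Sigma^{-1}$ is Wishart with $q$ degrees of freedom
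  and scale matrix $S^{-1}$, and so has mean $qS^{-1}$.
\end{description}

\end{document}
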